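\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\cont}[1]{\stackrel{#1}{\frown}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\opnorm}[1]{\left\lVert#1\right\rVert_{\mathrm{op}}}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}

\title{\scshape A short proof of the vector-valued fourth moment theorem
for tamed kernels on the free Poisson chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
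\maketitle

\begin{abstract}
Bourguin (2016) proved that, for vectors of free Poisson multiple integrals of
fixed orders with tamed mirror-symmetric kernels and converging covariances,
convergence to a semicircular family is equivalent to the fourth moment
condition on each component. This note gives a short proof. Subtract from a
self-adjoint multiple integral the creation and annihilation operators of its
kernel. The square of the remainder can be computed exactly from the product
formula, and it is controlled by the fourth free cumulant. No diagram formula
is needed, and the one-dimensional theorem of Bourguin and Peccati (2014) is
recovered rather than used.
\end{abstract}

\section{Introduction and background}

Let $\{F_k\colon k\geq 1\}$ be multiple Wiener--It\^o integrals of a fixed
order and of unit variance. By the fourth moment theorem of Nualart and Peccati
\cite{NP}, the $F_k$ are asymptotically standard normal exactly when their
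fourth moments tend to $3$. Peccati and Tudor \cite{PT} added that, for vectors
of such integrals with converging covariances, asymptotic normality of the
components forces joint asymptotic normality. For integrals with respect to a
free Brownian motion, the corresponding results are due to Kemp, Nourdin,
Peccati and Speicher \cite{KNPS} and to Nourdin, Peccati and Speicher
\cite{NPS}.

Now let $I_n$ be the multiple integral of order $n$ with respect to a
compensated free Poisson process. The following theorem was obtained by
Bourguin and Peccati \cite{BP} for $d=1$ and by Bourguin \cite{B} for
$d\geq 2$. The terminology is recalled in Section \ref{sec:elements}; in
particular, convergence in distribution means convergence of all joint moments.

\begin{theorem}[Bourguin \cite{B}, 2016]\label{main}
Fix positive integers $d,n_1,\ldots,n_d$, and let $(s_1,\ldots,s_d)$ be a
semicircular family with positive definite symmetric covariance matrix $c$. For
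$1\leq i\leq d$, let $\{f_k^{(i)}\colon k\geq 1\}\subset L^2(\R_+^{n_i})$ be a
tamed sequence of mirror-symmetric kernels, and put
$F_k^{(i)}=I_{n_i}(f_k^{(i)})$. Suppose that
\[
\varphi\bigl(F_k^{(i)}F_k^{(j)}\bigr)\longrightarrow c(i,j),
\qquad 1\leq i,j\leq d.
\]
As $k\to\infty$, the following are equivalent.
\begin{enumerate}
\item[(i)] $(F_k^{(1)},\ldots,F_k^{(d)})$ converges in distribution to
$(s_1,\ldots,s_d)$.
\item[(ii)] $F_k^{(i)}$ converges in distribution to $s_i$ for every $i$.
\item[(iii)] $\varphi\bigl((F_k^{(i)})^4\bigr)\to 2c(i,i)^2$ for every $i$.
\end{enumerate}
\end{theorem}

The proof in \cite{B}, which is the only one we know, expands each joint moment
over non-crossing partitions. It takes the vanishing of contractions from
\cite{BP} and the contribution of the pairings from \cite{NPS}. The other
partitions are split into connected components, which are estimated case by
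case.

We replace all of this by one operator identity. Let $F=I_n(f)$, with $f$
mirror-symmetric, bounded and of bounded support. Let $\ell_F$ be the creation
operator $I_m(h)\mapsto I_{n+m}(f\otimes h)$, let $F$ act by left
multiplication, and put $\Delta=F^2-I_{2n}(f\otimes f)-\varphi(F^2)\one$. Then
\begin{equation}\label{identity}
(F-\ell_F-\ell_F^*)^2=\Delta-\ell_\Delta-\ell_\Delta^* .
\end{equation}
Since $\norm{\Delta}_2^2=\varphi(F^4)-2\varphi(F^2)^2$, condition (iii) allows
us to replace each integral by $\ell_F+\ell_F^*$ in a joint moment. The moments
of these sums are then computed as in Voiculescu's Fock space model of a
semicircular family. Apart from the isometry and the product formula for
multiple integrals, the only outside result we use is H\"older's inequality.

\begin{remark}
Several ingredients are known. The formula for $\norm{\Delta}_2^2$ is the usual
expression of the fourth cumulant through contractions \cite{KNPS,BP}, and
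controlling mixed contractions by fourth cumulants is part of the arguments of
\cite{NPS,B}. Multiple integrals are described through creation and
annihilation operators in \cite{BS,A,BP}. The reduction of words at the end of
Section \ref{sec:proof} is an asymptotic version of Voiculescu's computation
\cite{V}; see also \cite[Lecture 7]{NS}. On the Wigner chaos there are other
alternatives to the diagram method: Nourdin \cite{N} iterates the product
formula in dimension one, while C\'ebron \cite{C} and, for vectors, Diez
\cite{D} use free Malliavin calculus and Stein kernels. The fourth root of the
fourth cumulant that appears in \eqref{estimate} below also appears in
\cite{C}. We have not found \eqref{identity}, or its use in a fourth moment
theorem, in the literature.
\end{remark}

Section \ref{sec:elements} fixes the notation. Section \ref{sec:proof} deduces
Theorem \ref{main} from three propositions, which are proved in Section
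\ref{sec:aux}.

\section{Relevant elements of free probability}\label{sec:elements}

\subsection{Free Poisson integrals and tamed sequences}

Let $(\mathscr{A},\varphi)$ be a tracial $W^*$-probability space, with unit
$\one$, carrying a compensated free Poisson process on $\R_+$. We write
$\ip{X,Y}=\varphi(Y^*X)$ and $\norm{X}_p=\varphi((X^*X)^{p/2})^{1/p}$.
H\"older's inequality \cite{FK} states that
$\norm{XY}_r\leq\norm{X}_p\norm{Y}_q$ when $1/r=1/p+1/q$. A \emph{semicircular
family with covariance $c$} is a self-adjoint family $(s_1,\ldots,s_d)$ such
that
\begin{equation}\label{wick}
\varphi(s_{i_1}\cdots s_{i_r})
=\sum_{\pi\in NC_2(r)}\ \prod_{\{a,b\}\in\pi}c(i_a,i_b),
\end{equation}
where $NC_2(r)$ is the set of non-crossing pairings of $\{1,\ldots,r\}$.

Let $\K_n$ be the space of bounded measurable functions $\R_+^n\to\mathbb{C}$
with bounded support, with the $L^2$ norm $\norm{\cdot}$, and let
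$\K_0=\mathbb{C}$. Write $\overleftarrow{s}$ for the tuple $s$ in reverse
order, and put $f^*(s)=\overline{f(\overleftarrow{s})}$. A kernel $f$ is
\emph{mirror-symmetric} if $f=f^*$. The arc and star contractions of
$f\in\K_n$ and $h\in\K_m$ are
\begin{align*}
f\cont{p}h\,(x,y)&=\int_{\R_+^{p}}f(x,s)\,h(\overleftarrow{s},y)\,ds,
&&0\leq p\leq n\wedge m,\\
f\star_p^{p-1}h\,(x,t,y)&=\int_{\R_+^{p-1}}f(x,t,s)\,h(\overleftarrow{s},t,y)\,ds,
&&1\leq p\leq n\wedge m,
\end{align*}
where $x\in\R_+^{n-p}$, $t\in\R_+$ and $y\in\R_+^{m-p}$. We list them in a
single sequence, indexed by the number of variables lost:
\[
f\circ_{2p}h=f\cont{p}h,\qquad f\circ_{2p-1}h=f\star_p^{p-1}h,\qquad
f\circ_jh=0\quad\text{for } j>2(n\wedge m).
\]
Thus $f\circ_0h=f\otimes h$, and $f\circ_jh\in\K_{n+m-j}$ for
$j\leq 2(n\wedge m)$.

We write $I(f)$ for $I_n(f)$, with $I_0(a)=a\one$. The following facts are
proved in \cite[Section 3]{BP}. The integrals $I(f)$, for $f\in\K_n$ and
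$n\geq0$, span a $*$-subalgebra $\X$ of $\mathscr{A}$, and $I(f)^*=I(f^*)$.
Integrals of different orders are orthogonal, and $\norm{I(f)}_2=\norm{f}$.
Finally, one has the product formula
\begin{equation}\label{product}
I(f)I(h)=\sum_{j\geq0}I(f\circ_jh).
\end{equation}

\begin{definition}[\cite{BP,B}]\label{tamed}
Consider the partitions $\pi$ of the $np$ variables of $f^{\otimes p}$ that
have no singleton and no block containing two variables of the same copy of
$f$. Let $\int_\pi f^{\otimes p}$ be the integral obtained after identifying
the variables within each block. A sequence $\{f_k\}\subset\K_n$ is
\emph{tamed} if $\sup_k\int_\pi|f_k|^{\otimes p}<\infty$ for every $p\geq2$ and
every such $\pi$.
\end{definition}

\subsection{Creation and annihilation operators}

All operators below act on the inner product space $\X$. An element of $\X$
acts by left multiplication, and $\opnorm{\cdot}$ is the operator norm relative
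to $\norm{\cdot}_2$. For $f\in\K_n$, the creation operator of $X=I(f)$ and its
adjoint are
\[
\ell_X\,I(h)=I(f\otimes h),\qquad \ell_X^*\,I(h)=I(f^*\circ_{2n}h).
\]
The operator $\ell_X$ is $\norm{f}$ times an isometry, and $\ell_X^*\one=0$ if
$n\geq1$. We extend $X\mapsto\ell_X$ linearly to $\X$.

Let $F=I(f)$, with $f\in\K_n$ mirror-symmetric and $n\geq1$. The terms $j=0$
and $j=2n$ of \eqref{product} are $\ell_FI(h)$ and $\ell_F^*I(h)$. Hence the
symmetric operator $E_F=F-\ell_F-\ell_F^*$ is given by
\begin{equation}\label{remainder}
E_F\,I(h)=\sum_{j=1}^{2n-1}I(f\circ_jh),
\end{equation}
and the terms of this sum are orthogonal. We write
$\kappa_4(F)=\varphi(F^4)-2\varphi(F^2)^2$.

\section{Proof of Theorem \ref{main}}\label{sec:proof}

The implications (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) are immediate, as
$\varphi(s_i^4)=2c(i,i)^2$. Assume (iii). We drop $k$ from the notation and set
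\[
F_i=F_k^{(i)},\qquad \ell_i=\ell_{F_i},\qquad S_i=\ell_i+\ell_i^*,\qquad
E_i=F_i-S_i .
\]
Then $\kappa_4(F_i)\to0$, and $\opnorm{\ell_i}=\norm{F_i}_2$ is bounded in $k$.
By Proposition \ref{moments} and H\"older's inequality, every fixed monomial
$Y$ in $F_1,\ldots,F_d$ has $\norm{Y}_4$ bounded in $k$. Proposition \ref{key}
therefore gives
\begin{equation}\label{small}
\norm{E_iY}_2\leq 2\bigl(n_i\,\kappa_4(F_i)\bigr)^{1/4}\norm{Y}_4
\longrightarrow0 .
\end{equation}
Fix $i_1,\ldots,i_r\in\{1,\ldots,d\}$. In the telescoping sum
\[
F_{i_1}\cdots F_{i_r}-S_{i_1}\cdots S_{i_r}\one
=\sum_{q=1}^{r}S_{i_1}\cdots S_{i_{q-1}}\,
E_{i_q}\bigl(F_{i_{q+1}}\cdots F_{i_r}\one\bigr),
\]
every term tends to zero in $\norm{\cdot}_2$, by \eqref{small} and the
boundedness of $\opnorm{S_i}$. Hence
\begin{equation}\label{replace}
\varphi(F_{i_1}\cdots F_{i_r})=\ip{S_{i_1}\cdots S_{i_r}\one,\one}+o(1).
\end{equation}

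By Proposition \ref{orth} and \eqref{small}, we have
$\opnorm{\ell_i^*\ell_j-c(i,j)\one}\to0$ for all $i,j$. Expand
$S_{i_1}\cdots S_{i_r}$ into $2^r$ words $w$ in the letters $\ell_i^*$ and
$\ell_i$, read as opening and closing brackets respectively. In $\ip{w\one,\one}$,
an adjacent pair $\ell_i^*\ell_j$ may be deleted in exchange for a factor
$c(i,j)$, with an error $o(1)$. Repeating this leaves a word of the form
$\ell\cdots\ell\,\ell^*\cdots\ell^*$, which contributes zero unless it is empty,
because $\ell_i^*\one=0$. It is empty exactly when the brackets of $w$ are
balanced, and the deleted pairs are then the matching brackets. Matching
brackets is a bijection from balanced words onto $NC_2(r)$. So the right-hand
side of \eqref{replace} converges to \eqref{wick}, which proves (i). \qed

\begin{remark}
Tameness was used only to bound each moment of each $F_k^{(i)}$ uniformly in
$k$. For kernels in $\K_{n_i}$, the theorem thus holds under this moment bound
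alone, and the bound is necessary for (i). It cannot simply be omitted. Indeed,
for $f_k=k^{-1/2}\mathbf{1}_{[0,k)}+k\,\mathbf{1}_{[k,k+k^{-5})}$, the second
and fourth moments of $I_1(f_k)$ tend to $1$ and $2$, whereas the sixth is at
least $\int f_k^6\geq k$.
\end{remark}

\section{Auxiliary results}\label{sec:aux}

The contraction $f\circ_jh$ involves only the last $\lceil j/2\rceil$ variables
of $f$ and the first $\lceil j/2\rceil$ variables of $h$. Consequently, for
$f\in\K_n$, $g\in\K_m$ with $m\geq n$, and a kernel $h$ of any order,
\begin{align}
f\circ_j(g\otimes h)&=(f\circ_jg)\otimes h, && j\geq0,\label{ruleA}\\
(f\otimes f)\circ_jh&=f\otimes(f\circ_jh), && 0\leq j\leq 2n,\label{ruleB}\\
(f\otimes f)\circ_{2n+j}h&=f\circ_j(f\circ_{2n}h), && j\geq1.\label{ruleC}
\end{align}
In \eqref{ruleC}, one integrates the variables of the second copy of $f$ first.
In each identity, if $j$ is too large for one side, then both sides vanish.

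\begin{proposition}\label{key}
Let $n\geq1$, let $f\in\K_n$ be mirror-symmetric and let $F=I(f)$. Then
\eqref{identity} holds on $\X$ and, for every $Y\in\X$,
\begin{equation}\label{estimate}
\norm{E_FY}_2\leq 2\bigl(n\,\kappa_4(F)\bigr)^{1/4}\norm{Y}_4 .
\end{equation}
\end{proposition}

\begin{proof}
Write $\ell=\ell_F$, $E=E_F$ and $\sigma^2=\norm{f}^2$. By \eqref{product},
\[
F^2=I(f\otimes f)+\Delta+\sigma^2\one,\qquad
\Delta=\sum_{j=1}^{2n-1}I(f\circ_jf),
\]
and all the terms are orthogonal. Hence
$\norm{\Delta}_2^2=\varphi(F^4)-2\sigma^4=\kappa_4(F)$.

Summing \eqref{ruleB} and \eqref{ruleC} over $j$ shows that left multiplication
by $I(f\otimes f)$ equals $\ell F+(F-\ell)\ell^*$. Therefore
\[
(\ell^*+E)(\ell+E)=(F-\ell)(F-\ell^*)=F^2-I(f\otimes f)=\sigma^2\one+\Delta .
\]
On the left, $\ell^*\ell=\sigma^2\one$. Moreover $E\ell=\ell_\Delta$ by
\eqref{remainder} and \eqref{ruleA}, and so $\ell^*E=\ell_\Delta^*$. This gives
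$E^2=\Delta-\ell_\Delta-\ell_\Delta^*$, which is \eqref{identity}.

By the Cauchy--Schwarz inequality,
$\opnorm{\ell_\Delta}\leq\sum_{j=1}^{2n-1}\norm{f\circ_jf}
\leq\sqrt{2n-1}\,\norm{\Delta}_2$. As $\varphi$ is a trace, it follows that
\[
\norm{EY}_2^2
=\varphi(\Delta YY^*)-2\operatorname{Re}\ip{\ell_\Delta Y,Y}
\leq\norm{\Delta}_2\Bigl(\norm{Y}_4^2+2\sqrt{2n-1}\,\norm{Y}_2^2\Bigr).
\]
Since $\norm{Y}_2\leq\norm{Y}_4$ and $1+2\sqrt{2n-1}\leq4\sqrt{n}$, we obtain
\eqref{estimate}.
\end{proof}

\begin{proposition}\label{orth}
Let $F=I(f)$ and $G=I(g)$, where $f\in\K_n$ and $g\in\K_m$ are mirror-symmetric
and $n,m\geq1$. Then
\[
\opnorm{\ell_F^*\ell_G-\varphi(FG)\one}
\leq\max\bigl\{\norm{E_GF}_2,\norm{E_FG}_2\bigr\}.
\]
\end{proposition}

\begin{proof}
Taking adjoints if necessary, assume that $n\leq m$. By \eqref{ruleA},
$\ell_F^*\ell_G$ is the creation operator of $I(f\circ_{2n}g)$. If $n=m$, this
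is $\varphi(FG)\one$. If $n<m$, then $\varphi(FG)=0$ and
\[
\opnorm{\ell_F^*\ell_G}=\norm{f\circ_{2n}g}=\norm{g\circ_{2n}f}
\leq\norm{E_GF}_2 .
\]
Here we used that $(f\circ_{2n}g)^*=g\circ_{2n}f$, and that $I(g\circ_{2n}f)$
is one of the orthogonal terms of $E_GF$ in \eqref{remainder}, since
$2n\leq 2m-1$.
\end{proof}

The last proposition also follows from the moment formula of \cite{BP}. We give
a direct argument.

\begin{proposition}\label{moments}
If $\{f_k\}\subset\K_n$ is tamed, then $\sup_k|\varphi(I(f_k)^p)|<\infty$ for
every integer $p\geq2$.
\end{proposition}

\begin{proof}
By \eqref{product}, $\varphi(I(f_k)^p)$ is a sum of at most $(2n+1)^{p-1}$
scalars of the form
\[
f_k\circ_{j_1}\bigl(f_k\circ_{j_2}(\cdots(f_k\circ_{j_{p-1}}f_k))\bigr).
\]
Each contraction identifies variables of a new copy of $f_k$ with distinct
variables of the kernel built so far, and it integrates only variables that it
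has just identified. Each scalar is therefore an integral
$\int_\pi f_k^{\otimes p}$, with $\pi$ as in Definition \ref{tamed} and
independent of $k$. Its modulus is at most $\int_\pi|f_k|^{\otimes p}$, which is
bounded.
\end{proof}

\end{document}
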